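# THE PRICE OF STABILITY IN A BOUNDED ERRORS-IN-VARIABLES MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact solution of the bounded errors-in-variables problem is a discontinuous function of the observations. We determine how much residual must be given up to remove the discontinuity. For an overdetermined system whose uncertainty bound $\eta$ is below the smallest singular value $\sigma$ of the data matrix, the answer is exactly the factor $(1-\eta^2/\sigma^2)^{-1/2}$. Corrected least-squares attains this factor, also under convex constraints on the parameters. Under nonnegativity constraints, no polynomial-time algorithm guarantees a smaller factor unless P = NP. For uncertainty measured in other induced norms, and too small to lower the rank, the best factor for continuous estimators is either given by the analogous formula or infinite, and we determine which case occurs.

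**Key words.** errors-in-variables, corrected least-squares, continuous estimator, approximation ratio, NP-hardness

**AMS subject classifications.** 65F20, 65F35, 68Q17, 90C26, 93E24

## 1. Introduction

Estimators that allow for errors in the data matrix tend to be more sensitive than ordinary least-squares. Total least-squares, for example, may make a large correction to the matrix, and its solution can become unbounded. Chandrasekaran, Golub, Gu, and Sayed [5] proposed to limit the correction in advance by solving

$$\min_x\ \min_{\|\delta A\|\le\eta}\ \|(A+\delta A)x-b\|. \tag{1.1}$$

They found the global solution of this nonconvex problem from a singular value decomposition (SVD) and a secular equation. The case of a zero minimum was treated in [6], and formulations in other norms were studied by Watson [14].

The bound on $\delta A$ does not make the estimate stable. For certain observations $b$, the analysis in [5] produces two distinct solutions, and the estimate jumps from one to the other as $b$ passes through these values. The secular equation also does not cover prior information on the parameters, such as nonnegativity.

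These difficulties suggest asking how well (1.1) can be solved by an estimator that is not allowed to jump. We have not found this question in the literature. Suppose that $A$ has more rows than columns and that $0<\eta<\sigma=\sigma_{\min}(A)$. We show that the best factor by which a continuous estimator can approximate the optimal residual is

$$\kappa=(1-\eta^2/\sigma^2)^{-1/2}.$$

This factor is attained by the linear estimator $(A^TA-\eta^2I)^{-1}A^Tb$, which occurs in [5] as an auxiliary vector in a test for degeneracy. Among all estimators with any finite guarantee it also has the smallest Lipschitz constant, and this property determines it on nondegenerate data. The price of stability is often low: it is about half a percent when $\eta=\sigma/10$.

Under convex constraints, the same guarantee is obtained from one convex quadratic minimization. For nonnegative parameters, $\kappa$ is also the exact limit of polynomial-time approximation, unless P = NP. These results are collected in section 4.4. Section 5 treats other bounds on $\delta A$. It shows, in particular, that positive separate bounds on two blocks of columns, even arbitrarily small ones, leave no continuous estimator with a finite guarantee.

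## 2. Problem statement

Let $A\in\mathbb R^{m\times n}$, $m\ge n$, have singular values $\sigma_1\ge\dots\ge\sigma_n=\sigma$ and corresponding left and right singular vectors $u_i,v_i$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Until section 5 we assume $0<\eta<\sigma$ and write

$$\theta=\eta/\sigma,\qquad \kappa=(1-\theta^2)^{-1/2}. \tag{2.1}$$

For fixed $x$, the vectors $\delta A\,x$ with $\|\delta A\|\le\eta$ fill the ball of radius $\eta\|x\|$. The inner minimum in (1.1) is therefore

$$\rho(x)=\max\{0,L(x)\},\qquad L(x)=\|Ax-b\|-\eta\|x\|.$$

Let $C\subseteq\mathbb R^n$ be a nonempty closed convex set of admissible parameters, and put $\rho_*=\min_{x\in C}\rho(x)$. The minimum exists because

$$L(x)\ge(\sigma-\eta)\|x\|-\|b\|. \tag{2.2}$$

Problem (1.1) is the case $C=\mathbb R^n$.

With $A,\eta,C$ fixed, an *estimator* is a map $f:\mathbb R^m\to C$. It *has ratio* $c<\infty$ if

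$$\rho(f(b))\le c\,\rho_*\quad\text{for every }b.$$

**Problem 1.** *Determine the smallest ratio of a continuous estimator, the smallest Lipschitz constant of an estimator with finite ratio, and the smallest ratio attainable in polynomial time.*

We shall repeatedly use the elementary identity

$$\min_{s\ge0}\left(\sqrt{a^2+s^2}-\lambda s\right)=a\sqrt{1-\lambda^2},\qquad a\ge0,\quad 0\le\lambda<1. \tag{2.3}$$

The only minimizer is $s=a\lambda/\sqrt{1-\lambda^2}$.

### 2.1. A geometric illustration

Take $A=(1,0)^T$ and $b=(\beta,1)^T$. The vectors $(A+\delta A)x$ fill a double cone of half-angle $\arcsin\theta$ around the horizontal axis. The point $b$ lies outside this cone when $|\beta|<1/(\theta\kappa)$.

The exact solution corresponds to the perpendicular from $b$ to the nearer edge of the cone. For $\beta\ne0$ it is $\beta+\theta\kappa\operatorname{sign}\beta$. At $\beta=0$ the nearer edge changes, and the estimate jumps by $2\theta\kappa$.

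Now move $b$ vertically until it meets the cone, and solve the problem exactly at that point. The result is $\kappa^2\beta$, which is linear in $b$. The vertical distance to the cone is $\kappa$ times the perpendicular distance. This is the origin of the factor in (2.1).

## 3. An associated convex problem

Introduce the quadratic function

$$J(x)=\|Ax-b\|^2-\eta^2\|x\|^2.$$

It is strongly convex, since $\eta<\sigma$, and it has the same sign as $L$.

**Problem 2.** *Determine the unique minimizer $x_c$ of $J$ over $C$.*

When $C=\mathbb R^n$ the solution is

$$x_c=Xb,\qquad X=(A^TA-\eta^2I)^{-1}A^T. \tag{3.1}$$

### 3.1. Bounding the residual

Put $q=\|Ax_c-b\|$ and $w=\eta\|x_c\|$. If $q\le w$, then $\rho(x_c)=0$ and $x_c$ is optimal. Assume therefore that $q>w$.

Take any $x\in C$ and let $t=\|x-x_c\|$. Since $C$ is convex, $\nabla J(x_c)^T(x-x_c)\ge0$. Expanding $J$ about $x_c$ gives

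$$J(x)\ge q^2-w^2+(\sigma^2-\eta^2)t^2>0. \tag{3.2}$$

The triangle inequality gives

$$\eta\|x\|\le w+\eta t. \tag{3.3}$$

Now $L(x)=\sqrt{J(x)+r^2}-r$ with $r=\eta\|x\|$. For positive $J$, this expression increases with $J$ and decreases with $r$. Hence, with $s=\sigma t+\theta w$,

$$
\begin{aligned}
L(x)&\ge\sqrt{q^2+2\eta wt+\sigma^2t^2}-w-\eta t\\
&=\sqrt{q^2-\theta^2w^2+s^2}-\theta s-(1-\theta^2)w.
\end{aligned}
$$

Applying (2.3), we obtain

$$\rho_*\ge\frac1\kappa\left(\sqrt{q^2-\theta^2w^2}-\frac w\kappa\right)
=\frac{q^2-w^2}{\kappa\sqrt{q^2-\theta^2w^2}+w}. \tag{3.4}$$

Since $\rho(x_c)=q-w$, this proves the following bound.

**Lemma 3.1.** *If $q\le w$, then $\rho(x_c)=\rho_*=0$. Otherwise $\rho_*>0$ and, with $\tau=w/q$,*

$$\frac{\rho(x_c)}{\rho_*}\le\frac{\kappa\sqrt{1-\theta^2\tau^2}+\tau}{1+\tau}\le\kappa. \tag{3.5}$$

The middle expression decreases from $\kappa$ to $1$ as $\tau$ increases from $0$ to $1$. Thus the relative loss disappears as $\tau\to1$.

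This expression is sharp for every $\tau$. To see this, let $C=\mathbb R^n$ and $m>n$, and take $b=\beta u_n+z$, where $\beta\ge0$ and $z$ is a unit vector orthogonal to the range of $A$. Then $x_c$ is a nonnegative multiple of $v_n$, and every $\tau\in[0,1)$ occurs for some $\beta$. Both (3.2) and (3.3) are equalities along $x=x_c+tv_n$, $t\ge0$. The minimizing value $s=\theta\kappa\sqrt{q^2-\theta^2w^2}$ is at least $\theta w$, so it is reached on this ray.

### 3.2. Bounding the sensitivity

Let $x_c,x_c'$ correspond to observations $b,b'$, and put $h=x_c-x_c'$. Adding the two first-order optimality inequalities gives

$$h^T(A^TA-\eta^2I)h\le(Ah)^T(b-b').$$

The left-hand side is at least $(1-\theta^2)\|Ah\|^2$. It follows that $\sigma\|h\|\le\|Ah\|\le\kappa^2\|b-b'\|$.

**Lemma 3.2.** *The map $b\mapsto x_c$ is Lipschitz with constant*

$$\Lambda=\frac{\kappa^2}{\sigma}=\frac{\sigma}{\sigma^2-\eta^2}.$$

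### 3.3. Connections to earlier work

The estimator (3.1) is classical. It is the corrected least-squares, or method-of-moments, estimator for measurement errors of known variance [8]. It is also the vector $\hat x_{\max}$ in [5, section 3.3]. The exact solution in [5] generically has the form $(A^TA-\alpha I)^{-1}A^Tb$, where $\alpha>\eta^2$ is a secular root that depends on $b$. Lemma 3.1 measures the loss from replacing that root by $\eta^2$, without statistical assumptions. Paige and Strakoš [12] give comparisons of a related kind between least-squares and scaled total least-squares distances.

Topological obstructions to continuous approximation from nonconvex sets are familiar in approximation theory; see, e.g., [9]. Our concern is the exact constant for the present model and the estimators that attain it.

On the computational side, testing a quadratic form for a negative value on the nonnegative orthant is NP-hard [11], and norm maximization over polytopes is hard to approximate [4]. In section 4.3 we use the idea of encoding two-prover strategies as variables of a quadratic program, as in Bellare and Rogaway [3].

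## 4. Optimality of the convex solution

In sections 4.1 and 4.2 we take $C=\mathbb R^n$ and $m>n$. We fix a unit vector $z$ orthogonal to the range of $A$, and denote by $b_\perp$ the component of $b$ orthogonal to that range. The SVD gives

$$\Phi(b):=\min_xJ(x)=\|b_\perp\|^2-\sum_{i=1}^n\frac{\eta^2(u_i^Tb)^2}{\sigma_i^2-\eta^2}. \tag{4.1}$$

The inequality $\Phi(b)>0$ is the *fundamental condition* for nondegeneracy in [5]. When $\Phi(b)=0$, the vector $Xb$ is the only point with $J\le0$, and hence the only point with $\rho=0$. Every estimator with finite ratio must therefore satisfy

$$f(b)=Xb\quad\text{whenever }\Phi(b)=0. \tag{4.2}$$

### 4.1. Continuous estimators

Let $f$ be continuous with ratio $c$. Factor $A=QR$, where $Q$ has $n$ orthonormal columns and $R$ is invertible. On the unit ball of $\mathbb R^n$ define

$$b(\beta)=Q\beta+\sqrt{1-\|\beta\|^2}\,z,\qquad y(\beta)=Rf(b(\beta)).$$

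If $\|\beta\|=1$, then $b(\beta)$ lies in the range of $A$, so $\rho_*=0$. The estimate must then have $\rho=0$, which gives

$$\|y(\beta)-\beta\|\le\eta\|f(b(\beta))\|\le\theta\|y(\beta)\|\le\|y(\beta)\|.$$

Squaring shows that $\beta^Ty(\beta)\ge1/2$ on the unit sphere.

It follows that $y$ vanishes somewhere in the ball. Otherwise Brouwer's theorem would give a fixed point of $\beta\mapsto-y(\beta)/\|y(\beta)\|$. That point would lie on the sphere and satisfy $\beta^Ty(\beta)<0$.

There is thus a unit vector $b$ with $f(b)=0$, and so $\rho(f(b))=1$. Choose $x$ with $\|Ax\|=1$ and $\eta\|x\|=\theta$, and choose its sign so that $b^TAx\ge0$. For $s\ge0$,

$$L(sx)\le\sqrt{1+s^2}-\theta s.$$

By (2.3), $\rho_*\le1/\kappa$. Hence $1\le c/\kappa$, and we have proved the following.

**Lemma 4.1.** *If $C=\mathbb R^n$ and $m>n$, no continuous estimator has ratio less than $\kappa$.*

The conclusion persists if $f$ is defined only on the nondegenerate data $\{\Phi>0\}$. Indeed, let $b$ approach a boundary point $b_0$ of this set. Then $\rho(f(b))\le c\,\rho(Xb)\to0$. The vectors $f(b)$ remain bounded by (2.2). Each of their limit points has zero residual for $b_0$, and so equals $Xb_0$. Setting $f(b)=Xb$ on $\{\Phi\le0\}$ therefore gives a continuous extension with the same ratio.

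### 4.2. The smallest Lipschitz constant

Let $f$ have finite ratio, and fix $b$ with $\Phi(b)>0$. By (4.1), $\Phi(b+tu_n)$ is a strictly concave quadratic in $t$, with roots $t_-<0<t_+$. Put $b_\pm=b+t_\pm u_n$. Since $Xu_n=\Lambda v_n$, relation (4.2) gives

$$f(b_\pm)=Xb+\Lambda t_\pm v_n.$$

Thus $\|f(b_+)-f(b_-)\|=\Lambda\|b_+-b_-\|$, and no Lipschitz constant of $f$ is smaller than $\Lambda$.

Suppose $f$ is Lipschitz with constant $\Lambda$. Then $f(b)$ belongs to the closed balls with centers $f(b_\pm)$ and radii $\Lambda|t_\pm|$. These two balls meet only at $Xb$, so $f(b)=Xb$.

Suppose instead that $f$ is linear. Since $b$ is a convex combination of $b_-$ and $b_+$, we again have $f(b)=Xb$. The set $\{\Phi>0\}$ is open and contains $z$, so $f=X$.

**Lemma 4.2.** *Let $C=\mathbb R^n$ and $m>n$, and let $f$ have finite ratio. Its Lipschitz constant is at least $\Lambda$. If equality holds, then $f(b)=Xb$ whenever $\Phi(b)\ge0$. If $f$ is linear, then $f=X$.*

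In particular, ordinary least-squares has no finite ratio, however small $\eta>0$ may be.

### 4.3. Nonnegative parameters

Now let $C=\{x:x\ge0\}$. We use the following standard hardness result.

An instance of *label cover* consists of a bipartite graph with sides $V_1,V_2$, label sets $S_1,S_2$, and a map $\pi_e:S_1\to S_2$ for each edge. A labeling of the vertices satisfies $e=(i,j)\in V_1\times V_2$ if $\pi_e$ sends the label of $i$ to that of $j$. For every fixed $\delta>0$ there are label sets of constant size for which it is NP-hard to distinguish between these cases [1, 7, 13]:

I. Some labeling satisfies every edge.

II. No labeling satisfies more than a fraction $\delta$ of the edges.

This holds even when all vertices on the same side have the same positive degree.

Fix a rational $\theta\in(0,1)$ and a number $1\le c<\kappa$. Choose $\varepsilon$, the reciprocal of a positive integer, so small that

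$$c\sqrt{1-\frac{\theta^2}{1+4\varepsilon}}<\sqrt{1-\frac{\theta^2}{1+1/\varepsilon}}. \tag{4.3}$$

This is possible because the two sides tend to $c/\kappa$ and $1$. Set $\delta=\varepsilon^2/7$. By taking disjoint copies of the graph, we may assume that its number $\nu$ of vertices is at least $1/\delta$.

The unknown $x$ consists of two scalars $\xi_1,\xi_2$ and, for each vertex $i$, a vector $x_i$ indexed by its labels. Let $\Pi_e$ be the zero-one matrix of $\pi_e$, which has one unit entry in each column. We call the following linear forms *defects*:

- $\mathbf 1^Tx_i-\xi_1-\xi_2$, for each vertex $i$;
- the entries of $\Pi_ex_i-x_j$, for each edge $e=(i,j)$.

Let $B$ be the integer matrix for which $Bx$ lists $\xi_1+\xi_2$, followed by all the defects divided by $\delta$. Put

$$t=\lceil\sqrt{\varepsilon\nu}\,\rceil,\qquad
A=\begin{bmatrix}I\\ tB\\ 0\end{bmatrix},\qquad
b=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad\eta=\theta,$$

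where the last block has one row. These data can be constructed in polynomial time, and $\varepsilon\nu\le t^2\le4\varepsilon\nu$.

The columns of $B$ belonging to $\xi_1$ and $\xi_2$ are equal, so $\sigma_{\min}(A)=1$. Also, $b$ is a unit vector orthogonal to the range of $A$, so the fundamental condition holds. Minimizing along each ray of $C$ by (2.3) gives

$$\rho_*=\sqrt{1-\theta^2/\mu^2},\qquad
\mu=\min_{x\ge0,\ x\ne0}\frac{\|Ax\|}{\|x\|}. \tag{4.4}$$

We estimate $\mu$ separately in the two cases.

**Case I.** Take $\xi_1=1$ and $\xi_2=0$, and let $x_i$ be the indicator vector of the label of $i$ in a satisfying labeling. All defects vanish. Thus $\|Bx\|=1$ and $\|x\|^2=\nu+1$, so

$$\mu^2\le1+4\varepsilon. \tag{4.5}$$

**Case II.** Suppose $x\ge0$ and $\|Bx\|\le1$. Then $\xi_1+\xi_2\le1$, and every defect is at most $\delta$ in absolute value. In particular, $\mathbf 1^Tx_i\le2$ at every vertex.

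We can therefore label the vertices independently at random so that vertex $i$ receives label $a$ with probability at least $(x_i)_a/2$. The edge $e=(i,j)$ is then satisfied with probability at least $x_j^T\Pi_ex_i/4$. Consequently, the average of $x_j^T\Pi_ex_i$ over the edges is at most $4\delta$.

The vectors $\Pi_ex_i$ and $x_j$ are nonnegative, have entry sums at most $2$, and differ by at most $\delta$ in each entry. Moreover, $\Pi_e$ adds together groups of nonnegative entries of $x_i$, which cannot decrease the Euclidean norm. Hence

$$\|x_j\|^2\le x_j^T\Pi_ex_i+2\delta,\qquad
\|x_i\|^2\le\|\Pi_ex_i\|^2\le x_j^T\Pi_ex_i+2\delta.$$

Average these inequalities over the edges. By regularity, the mean of $\|x_i\|^2$ on each side of the graph is at most $6\delta$. Therefore

$$\|x\|^2\le1+6\delta\nu\le7\delta\nu=\varepsilon^2\nu.$$

By homogeneity, $\|x\|^2\le\varepsilon^2\nu\|Bx\|^2$ for every $x\ge0$, and so

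$$\mu^2\ge1+1/\varepsilon. \tag{4.6}$$

Fix a rational number strictly between the two sides of (4.3). By (4.4)–(4.6), an algorithm with ratio $c$ returns a vector whose residual is below this number in Case I and above it in Case II. For a rational vector, the comparison can be made exactly in polynomial time by squaring. This proves the next statement.

**Lemma 4.3.** *Fix a rational $\theta\in(0,1)$ and $1\le c<\kappa$. It is NP-hard to find a rational $x\ge0$ with $\rho(x)\le c\rho_*$, even for rational data that satisfy $\eta/\sigma=\theta$ and the fundamental condition.*

### 4.4. Statement of the solution

Convex quadratic programs with rational data can be solved exactly in polynomial time [10]. Together with the preceding lemmas, this gives our answer to Problem 1.

**Theorem 4.4.** *Let $A\in\mathbb R^{m\times n}$, $m\ge n$, and $0<\eta<\sigma=\sigma_{\min}(A)$. Let $C$ be nonempty, closed, and convex, and define*

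$$x_c=\arg\min_{x\in C}\left(\|Ax-b\|^2-\eta^2\|x\|^2\right),\qquad
\kappa=\frac{\sigma}{\sqrt{\sigma^2-\eta^2}}.$$

1. *The estimator $x_c$ has ratio $\kappa$ and is Lipschitz in $b$ with constant $\kappa^2/\sigma$. It is computable in polynomial time when the data are rational and $C$ is given by rational linear inequalities.*

2. *If $C=\mathbb R^n$ and $m>n$, no continuous estimator has a smaller ratio.*

3. *If $C=\mathbb R^n$ and $m>n$, no estimator with finite ratio has a smaller Lipschitz constant. One with the same constant equals $x_c$ on all nondegenerate data. Furthermore, $x_c$ is the only linear estimator with finite ratio.*

4. *If $C$ is the nonnegative orthant and $\eta/\sigma$ is any fixed rational number in $(0,1)$, no polynomial-time algorithm guarantees a constant ratio less than $\kappa$, unless P = NP.*

Parts 2 and 3 hold for each individual matrix $A$. The matrix enters the optimal constants only through its smallest singular value.

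## 5. Other bounds on the perturbations

We now take $C=\mathbb R^n$ and $m>n$, and let $N$ be any norm on $\mathbb R^n$. A perturbation is admissible if

$$\|\delta A\,x\|\le N(x)\quad\text{for all }x.$$

The previous model is $N(x)=\eta\|x\|$. Separate bounds $\|\delta A_i\|\le\eta_i$ on blocks of columns correspond to $N(x)=\sum_i\eta_i\|x_i\|$.

Rank-one perturbations show that the vectors $\delta A\,x$ fill the ball of radius $N(x)$. Thus $\rho=\max\{0,L\}$, where now $L(x)=\|Ax-b\|-N(x)$. We assume that $A$ has full column rank and that

$$\theta:=\max_{x\ne0}\frac{N(x)}{\|Ax\|}<1, \tag{5.1}$$

which means that no admissible perturbation lowers the rank. Again put $\kappa=(1-\theta^2)^{-1/2}$. The proof of Lemma 4.1 applies with $N(x)$ in place of $\eta\|x\|$, so no continuous estimator has ratio less than $\kappa$.

Whether a finite ratio is possible depends on the set

$$K=\{h:\Psi(h)\le1\},\qquad\Psi(h)=N_*(h)^2-h^T(A^TA)^{-1}h, \tag{5.2}$$

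where $N_*$ is the dual norm. We call $K$ *strictly convex* if it is convex and its boundary contains no segment.

### 5.1. An expression for the minimum

The change of variables $x\mapsto Rx$ preserves $\theta$ and transforms $K$ linearly. We may therefore assume $A=Q$. Write $\beta=Q^Tb$ and $\gamma=\|b_\perp\|$. Then

$$L(x)=\min_{N_*(g)\le1}\left(\sqrt{\|x-\beta\|^2+\gamma^2}-g^Tx\right). \tag{5.3}$$

By (5.1), $\|g\|\le\theta N_*(g)$ for all $g$. Hence $\Psi$ is positive away from the origin. It is also continuous and homogeneous of degree two. Thus $K$ is compact and star-shaped about the origin, which is an interior point. Its support function

$$\varphi(\beta)=\max_{h\in K}h^T\beta$$

is a norm.

For fixed $g$, identity (2.3) shows that the expression in (5.3) has minimum $\gamma\sqrt{1-\|g\|^2}-g^T\beta$ over $x$. This minimum is attained only at

$$x=\beta+\gamma h,\qquad h=g/\sqrt{1-\|g\|^2}.$$

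The inverse substitution is $g=h/\sqrt{1+\|h\|^2}$, and $N_*(g)\le1$ is equivalent to $h\in K$. Therefore

$$\min_xL(x)=\min_{h\in K}\frac{\gamma-h^T\beta}{\sqrt{1+\|h\|^2}}. \tag{5.4}$$

We draw two conclusions. First, $\|g\|\le\theta$ implies that the denominator is at most $\kappa$, so

$$\rho_*\ge\max\{0,\gamma-\varphi(\beta)\}/\kappa. \tag{5.5}$$

Second, suppose $\gamma=\varphi(\beta)>0$. Then $\min L=0$. A vector $x$ minimizes $L$ exactly when it belongs to a jointly minimizing pair $(x,g)$ in (5.3). The vectors with zero residual are thus precisely

$$x=\beta+\varphi(\beta)h,\qquad h\in K,\quad h^T\beta=\varphi(\beta). \tag{5.6}$$

### 5.2. Existence of a continuous estimator

Suppose $K$ is strictly convex. For $\beta\ne0$, the maximizer $h(\beta)$ of $h^T\beta$ over $K$ is unique, and by compactness it depends continuously on $\beta$. Define

$$f(b)=\beta+\varphi(\beta)h(\beta), \tag{5.7}$$

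with $f(b)=0$ when $\beta=0$. This estimator is continuous and does not depend on $\gamma$.

By (5.6), $L(f(b))=0$ when $\gamma=\varphi(\beta)>0$. This determines $N(f(b))$ for every $\gamma$. Abbreviating $\varphi=\varphi(\beta)$ and $h=h(\beta)$, we find

$$L(f(b))=\sqrt{\varphi^2\|h\|^2+\gamma^2}-\sqrt{\varphi^2\|h\|^2+\varphi^2}\le\max\{0,\gamma-\varphi\}.$$

The resulting bound also holds when $\beta=0$. In view of (5.5), $f$ has ratio $\kappa$.

Conversely, let $f$ be any continuous estimator with finite ratio. By (5.6),

$$h(\beta)=\frac{f(Q\beta+\varphi(\beta)z)-\beta}{\varphi(\beta)},\qquad\beta\ne0,$$

is a continuous choice of a maximizer of $h^T\beta$ over $K$. It is then also a maximizer over the convex hull of $K$.

Let $h'$ be any maximizer over this hull, and put $d=h'-h(\beta)$. For small $t>0$,

$$h(\beta+td)^T(\beta+td)\ge h'^T(\beta+td),\qquad h(\beta+td)^T\beta\le h'^T\beta.$$

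Subtracting gives $h(\beta+td)^Td\ge h'^Td$. Letting $t\to0$ yields $\|d\|^2\le0$.

Every supporting hyperplane of the hull therefore touches it at a single point, and that point belongs to $K$. So the hull is strictly convex and its boundary lies in $K$. Since $K$ is star-shaped, it equals its hull and is strictly convex.

Finally, suppose that $f$ is linear. Applying (5.6) to both observations $Q\beta\pm\varphi(\beta)z$ and averaging gives

$$f(Q\beta)-\beta=\varphi(\beta)h(\beta).$$

Taking the inner product with $\beta$ shows that $\varphi^2$ is a quadratic form. Hence $K$ is an ellipsoid, and $\Psi$, $N_*^2$, and $N^2$ are quadratic forms. In the other direction, if $N^2$ is a quadratic form, a change of variables reduces the problem to Theorem 4.4. We have reached the following classification.

**Theorem 5.1.** *Let $C=\mathbb R^n$, let $A$ have full column rank with $m>n$, and let the norm $N$ satisfy (5.1).*

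1. *If the set $K$ in (5.2) is strictly convex, the smallest ratio of a continuous estimator is exactly $(1-\theta^2)^{-1/2}$.*
2. *Otherwise, no continuous estimator has a finite ratio.*
3. *A linear estimator with finite ratio exists if and only if $N$ is induced by an inner product.*

### 5.3. Separate bounds on the columns

If $K$ is convex, then $\sqrt\Psi$ is a norm and $\Psi$ is convex. For $N(x)=\sum_i\eta_i\|x_i\|$ we have

$$N_*(h)=\max_i\|h_i\|/\eta_i.$$

Choose nonzero vectors $h$ and $d$ supported on two different blocks. Then $N_*(h+td)$ is constant for small $|t|$, so $\Psi(h+td)$ is strictly concave there. Thus $K$ is not convex.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, suppose the columns of $A$ are partitioned into two or more blocks with separate positive spectral-norm bounds. Then no continuous estimator has a finite ratio.*

This contrasts with the model of [5, section 5], in which one of two blocks is known exactly. The QR reduction given there leaves a problem of the form (1.1) for the uncertain block, with a triangular factor $R_{22}$, and recovers the other parameters linearly. If $0<\eta_2<\sigma_{\min}(R_{22})$, Theorem 4.4 supplies a linear estimator with finite ratio. Once the exact block is given a small positive bound of its own, no continuous estimator has such a guarantee.

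## 6. Conclusion

For an overdetermined system with $0<\eta<\sigma_{\min}(A)$, corrected least-squares has the best worst-case residual ratio of any continuous estimator for the bounded errors-in-variables problem. It also has the least sensitivity of any estimator with a finite ratio. Its guarantee survives arbitrary closed convex constraints, and for nonnegative parameters it cannot be improved in polynomial time unless P = NP.

For other induced norms satisfying (5.1), the same expression for the ratio holds whenever a continuous estimator with finite ratio exists. We have not determined the best continuous ratio for a prescribed constraint set $C\ne\mathbb R^n$, for which Theorem 4.4 gives only an upper bound.
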